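# SHARP CONVERGENCE ESTIMATES FOR A BROYDEN-LIKE METHOD FOR NONLINEAR EQUATIONS WITH NONDIFFERENTIABLE TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Chen's Broyden-like method for $f(x)+g(x)=0$ in $R^n$, where $g$ need not be differentiable. Let $e$ be the relative Lipschitz constant of $g$ at a solution, and $b$ the spectral norm of the relative error of the initial matrix. Under the usual assumptions on $f$, we prove local convergence whenever $e<1$ and $b<1$. The error after $k+1$ steps is $O((e+(\sigma+2\varepsilon)/\sqrt k)^k)$, where $\sigma$ is computed from the singular values of the initial matrix error, and $\varepsilon$ is of the order of the initial distance and vanishes for affine $f$. For $n\ge2$, affine $f$ and $e>0$, this is the worst-case error up to a constant factor, provided that the matrix error is symmetric or has a singular value below $e$. For $n\ge2$, we also find the worst-case convergence radius as $e\to1$ up to powers of $1-e$, and show that every initial matrix with $b>1$ fails on some problem with $e<1$.

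*Key words and phrases:* Broyden-like methods, nondifferentiable terms, local convergence, worst-case error, convergence radius.

## 1. Introduction

For the equation

$$F(x)=f(x)+g(x)=0,\qquad x\in D\subset R^n, \tag{1.1}$$

in which $f$ is differentiable and $g$ need not be, Chen (1990) analyzed the iteration

$$\begin{aligned}&x_{k+1}=x_k-B_k^{-1}F(x_k),\\ &B_{k+1}=B_k+(t_k-B_ks_k)s_k^t/s_k^ts_k,\\ &s_k=x_{k+1}-x_k,\qquad t_k=f(x_{k+1})-f(x_k).\end{aligned} \tag{1.2}$$

For $g=0$ this is the method of Broyden (1965). Let $x^*$ be a solution at which $A=f'(x^*)$ is nonsingular, and assume that, for $x\in D$,

$$\|A^{-1}(f'(x)-A)\|\le K\|x-x^*\|, \tag{1.3}$$

$$\|A^{-1}(g(x)-g(x^*))\|\le e\|x-x^*\|. \tag{1.4}$$

Put $E_0=A^{-1}B_0-I$ and $b=\|E_0\|$. Chen's Theorem 2.1, which extends the local theorem of Broyden *et al.* (1973), states that each step at least halves the error if

$$e\le1/3,\qquad b\le4(1-3e)/27,\qquad K\|x_0-x^*\|\le2(1-3e)/27. \tag{1.5}$$

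Chen and Yamamoto (1992) continued this study for linear $f$, and Argyros (2003) refined the majorant conditions for Newton-like methods applied to (1.1). Other Broyden methods for nonsmooth problems were treated by Chen (1997), Qi (1997), Adly and Ngai (2018) and da Silva Junior *et al.* (2025). The last paper uses divided differences of $g$ and requires the analogue of $b<1/2$.

Two earlier results are closest to ours. For differentiable equations and a sufficiently good $B_0$, Dennis and Walker (1981) showed that secant methods attain the asymptotic linear rate of an ideal stationary iteration; see also Martínez (1990). The asymptotic factor $e$ is therefore to be expected for (1.2). For $g=0$ and $\|E_0\|_F<1/3$, Lin *et al.* (2021) proved a bound of the form $(c/\sqrt k)^k$.

In this paper, we shall find which matrices $B_0$ are admissible, how large the error can be after finitely many steps, and how small the convergence ball can be. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $E_0$, and put

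$$\sigma=(\sigma_1^2+\dots+\sigma_{n-1}^2)^{1/2}.$$

In Section 2, we shall replace the first two conditions of (1.5) by the uncoupled conditions $e<1$ and $b<1$. For $x_0$ in an explicit ball we obtain

$$\|x_{k+1}-x^*\|\le C\Big(e+\frac{\sigma+2\varepsilon}{\sqrt k}\Big)^k\|x_0-x^*\|, \tag{1.6}$$

where $C$ depends only on $E_0$ and $\varepsilon=O(K\|x_0-x^*\|)$. Semilocal and global results follow as corollaries.

In Section 3, we shall prove three converse statements for $n\ge2$.

1. Let $K=0$, $0<e<1$ and $b<1$, and suppose that $\sigma_n<e$ or that $E_0$ is symmetric. Then, for each $k$, some $g$ attains (1.6) with $\varepsilon=0$, up to a factor independent of $k$.
2. For $K>0$ and fixed $B_0$ with $0<b<1$, the worst-case convergence radius as $e\to1$ is $K^{-1}\exp(-\sigma^2/(4(1-e)))$, up to a factor $(1-e)^{\pm2}$ and constants.
3. For every $B_0$ with $b>1$, there is a problem with $e<1$ on which (1.2) breaks down from points arbitrarily close to $x^*$.

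These lower bounds concern the class defined by (1.3) and (1.4), which is the class of Chen's local theorem. We do not claim them when $e$ is required to be a global Lipschitz constant of $g$.

## 2. Convergence analysis

We use the Euclidean norm and the induced matrix norm. We write $\|\ \|_F$ for the Frobenius norm, $\|\ \|_*$ for the sum of the singular values, and $\bar S(x,r)$ for a closed ball, and we put $\nu=\|E_0\|_*$. The iteration *stops* if $F(x_k)=0$, and *breaks down* if $F(x_k)\ne0$ and $B_k$ is singular. If it stops at $x^*$, we set all later iterates equal to $x^*$.

The iterates do not change if $f$, $g$ and $B_0$ are multiplied by $A^{-1}$, or if a constant is moved from $f$ to $g$. After a translation, we may thus assume in the proofs that

$$x^*=0,\qquad A=I,\qquad f(0)=g(0)=0. \tag{2.1}$$

Put $r_k=\|x_k\|$, $E_k=B_k-I$ and

$$u_k=\frac{s_k}{\|s_k\|},\quad w_k=E_ku_k,\quad \theta_k=\|w_k\|,\quad \tau_k=u_k^tw_k,\quad d_k=\frac{t_k-s_k}{\|s_k\|}.$$

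For points in a ball $\bar S(0,R)\subset D$, conditions (1.3) and (1.4) and the mean value inequality give

$$\|x-F(x)\|\le(e+K\|x\|/2)\|x\|,\qquad \|d_k\|\le K(r_k+r_{k+1})/2. \tag{2.2}$$

The iteration takes the form

$$x_{k+1}+E_ks_k=x_k-F(x_k),\qquad E_{k+1}=E_k(I-u_ku_k^t)+d_ku_k^t. \tag{2.3}$$

The estimate (2.5) below is a form of the Frobenius norm argument of Broyden (1970) and Broyden *et al.* (1973).

**LEMMA 2.1.** *If $x_0,\dots,x_k\in D$ are generated by* (1.2), *then*

$$\|E_k\|^2\le b^2+\sum_{j<k}\|d_j\|^2. \tag{2.4}$$

*If $x_{k+1}$ is also generated, then*

$$\sum_{j=0}^k\theta_j^2\le\|E_0\|_F^2+\sum_{j<k}\|d_j\|^2, \tag{2.5}$$

$$-\sum_{j=0}^k\tau_j\le2\nu+2\sum_{j<k}\|d_j\|. \tag{2.6}$$

PROOF. By (2.3), $E_{j+1}E_{j+1}^t=E_jE_j^t-w_jw_j^t+d_jd_j^t$. Summation gives (2.4). Taking traces and using $\theta_k\le\|E_k\|_F$ gives (2.5). Next,

$$\operatorname{tr}\big(E_k(I-u_ku_k^t)\big)=\operatorname{tr}E_0-\sum_{j=0}^k\tau_j+\sum_{j<k}u_j^td_j .$$

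Since $\|E_{j+1}\|_*\le\|E_j\|_*+\|d_j\|$, the left side is at most $\nu+\sum_{j<k}\|d_j\|$. As $|\operatorname{tr}E_0|\le\nu$, (2.6) follows. □

The triangle inequality applied to (2.3) yields the customary estimate

$$(1-\theta_k)r_{k+1}\le\theta_kr_k+\|x_k-F(x_k)\|. \tag{2.7}$$

It leads to $(1+e)\sigma$ in place of $\sigma$ in (1.6), and so loses a factor of about $\exp(\sigma\sqrt k)$. The next lemma replaces $-\theta_k$ by $\tau_k$, whose sums are controlled by the trace. The trace is familiar as a potential in the analysis of the BFGS method (Byrd and Nocedal (1989)).

**LEMMA 2.2.** *If $x_k$ lies in a ball $\bar S(0,R)\subset D$ and $x_{k+1}$ is generated, then*

$$(1+\tau_k)r_{k+1}\le(e+\theta_k+Kr_k/2)r_k .$$

PROOF. We may assume $r_{k+1}>0$. Put $z=\|s_k\|x_{k+1}-r_{k+1}^2u_k$. Then

$$\|z\|^2=r_{k+1}^2\big(\|s_k\|^2-2x_{k+1}^ts_k+r_{k+1}^2\big)=r_{k+1}^2r_k^2 .$$

Multiplying the first equation of (2.3) by $x_{k+1}^t$, we obtain

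$$(1+\tau_k)r_{k+1}^2=x_{k+1}^t(x_k-F(x_k))-w_k^tz\le(e+Kr_k/2+\theta_k)r_kr_{k+1}.\qquad\square$$

**THEOREM 2.1.** *Assume* (1.3) *and* (1.4) *with $0\le e<1$, and let $b<1$. Choose $0\le\varepsilon\le(1-b)/2$ and put*

$$C=24\exp\frac{2\nu}{1-b},\qquad \xi=\frac{\sigma+2\varepsilon}{\sqrt{1-e}},\qquad \Lambda=C\exp\frac{\xi^2}4,\qquad N=\frac{3(1+\xi)}{1-e}.$$

*Suppose that*

$$K\Lambda r\le\min\{1/N,\ \varepsilon/\sqrt N\}\qquad\text{and}\qquad\bar S(x^*,\Lambda r)\subset D. \tag{2.8}$$

*Then, for every $x_0\in\bar S(x^*,r)$, the iteration* (1.2) *does not break down, remains in $\bar S(x^*,\Lambda r)$ and converges to $x^*$. The estimate* (1.6) *holds for all $k\ge0$, the power being read as $1$ for $k=0$. If the iteration does not stop, then*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\limsup_{x\to x^*}\frac{\|A^{-1}(g(x)-g(x^*))\|}{\|x-x^*\|}\le e. \tag{2.9}$$

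PROOF. Put $\gamma=1-e$ and $a(t)=\exp(-(\sqrt{\gamma t}-\xi/2)^2)$. From $1+y\le\exp y$ we have

$$C\Big(e+\frac{\sigma+2\varepsilon}{\sqrt k}\Big)^k\le C\exp(-\gamma k+\xi\sqrt{\gamma k})=\Lambda a(k). \tag{2.10}$$

The function $a$ is unimodal and at most $1$. Hence

$$1+\sum_{k\ge0}a(k)\le2+\int_0^\infty a(t)\,dt\le2+\frac{1+\sqrt\pi\,\xi}{\gamma}\le N .$$

We use induction on $k$. Suppose that $x_0,\dots,x_k$ have been generated and that (1.6) holds for $x_1,\dots,x_k$. By (2.10) and (2.8), these points lie in $\bar S(0,\Lambda r)$, and

$$K\sum_{j=0}^kr_j\le K\Lambda rN\le1,\qquad K^2\sum_{j=0}^kr_j^2\le K^2\Lambda^2r^2N\le\varepsilon^2 .$$

By (2.2), $\sum_{j<k}\|d_j\|\le1$ and $\sum_{j<k}\|d_j\|^2\le\varepsilon^2$. Thus (2.4) gives $\|E_j\|\le(1+b)/2$ for $j\le k$, and $B_k$ is nonsingular. Since $Kr_k\le1/N\le\gamma/3$, (2.2) shows that $F(x_k)=0$ only if $x_k=0$, in which case we are done. Otherwise $x_{k+1}$ is generated.

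For $\tau\ge-(1+b)/2$ we have $-\log(1+\tau)\le-\tau+\tau^2/(1-b)$. Using (2.5), (2.6), $|\tau_j|\le\theta_j$ and $\|E_0\|_F^2\le b\nu$, we obtain

$$-\sum_{j=0}^k\log(1+\tau_j)\le2\nu+2+\frac{b\nu+\varepsilon^2}{1-b}\le\frac{2\nu}{1-b}+\frac94 .$$

Moreover, $e+\theta_0+Kr_0/2\le5/2$ and $(5/2)\exp(9/4)<24$. Lemma 2.2 therefore gives

$$r_{k+1}\le Cr_0\prod_{j=1}^k(e+\theta_j+Kr_j/2).$$

Since $\theta_0\ge\sigma_n$, (2.5) implies $\sum_{j=1}^k\theta_j^2\le\sigma^2+\varepsilon^2$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^k(\theta_j+Kr_j/2)\le\sqrt k\,\big(\sqrt{\sigma^2+\varepsilon^2}+\varepsilon/2\big)\le\sqrt k\,(\sigma+2\varepsilon).$$

As in Lin *et al.* (2021), we now apply the arithmetic–geometric mean inequality. This gives (1.6) for $x_{k+1}$ and completes the induction.

Convergence follows from (2.10). Finally, $\theta_k\to0$ by (2.5), so (2.9) follows from (2.7). □

*Remark 1.* If $K=0$, we may take $\varepsilon=0$. If $K>0$, let $\Lambda_0$ and $N_0$ be the values for $\varepsilon=(1-b)/2$. For small $r$ we may then take $\varepsilon=K\Lambda_0\sqrt{N_0}\,r$.

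For $B_0=A$, the choice $\varepsilon=\sqrt{1-e}/2$ allows $r=(1-e)/(185K)$. This order in $1-e$ is best possible. Indeed, for a unit vector $z$, the functions $f(x)=x-K(z^tx)^2z/2$ and $g(x)=-ex$ give a second solution $2(1-e)z/K$.

*Remark 2.* For small $b$, Lemma 2.1 also gives a monotone estimate that does not involve $\sigma$ or $\nu$. Let $0<q<1$ and $\bar S(x^*,r)\subset D$, and suppose that

$$e+\frac{Kr}2+\beta\le q(1-\beta),\qquad\text{where}\quad\beta=\Big(b^2+\frac{1+q}{4(1-q)}K^2r^2\Big)^{1/2}.$$

Then $r_0\le r$ implies $r_{k+1}\le qr_k$ for all $k$. In fact, if this holds for all indices below $k$, then (2.2) and (2.4) give $\|E_k\|\le\beta$, and (2.7) gives the next inequality.

For $q=1/2$, the conditions (1.5) imply $\beta\le(1-3e)/6$, and hence $e+Kr/2+3\beta/2\le1/3$. Thus Chen's Theorem 2.1 is a special case.

**COROLLARY 2.1.** *Let $A_0=f'(x_0)$ be nonsingular, and let $A_0^{-1}f'$ and $A_0^{-1}g$ be Lipschitz on $D$ with constants $K_0$ and $e_0<1$. Suppose that $b_0=\|A_0^{-1}B_0-I\|<1$, and put $a_0=\|A_0^{-1}F(x_0)\|$. There are $h,L>0$, depending only on $n$, $b_0$ and $e_0$, with the following property. If $K_0a_0\le h$ and $\bar S(x_0,La_0)\subset D$, then* (1.1) *has a solution $x^*$ to which Theorem* 2.1 *applies from $x_0$.*

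PROOF. Put $r=2a_0/(1-e_0)$ and $\eta=K_0r$. If $\eta\le(1-e_0)/2$, then $x\mapsto x-A_0^{-1}F(x)$ maps $\bar S(x_0,r)$ into itself with Lipschitz constant $(1+e_0)/2$. Its fixed point $x^*$ is a solution, and $\|A^{-1}A_0\|\le1/(1-\eta)$.

Hence $b\le(b_0+\eta)/(1-\eta)$, and (1.3) and (1.4) hold with the constants $K_0/(1-\eta)$ and $e_0/(1-\eta)$. For small $h$ we may therefore take $K=2K_0$ and $e=(1+e_0)/2$, and we have $b\le(1+b_0)/2$ and $\sigma,\nu\le n$. With $\varepsilon=(1-b_0)/4$, the numbers $\Lambda$ and $N$ are bounded in terms of $n$, $b_0$ and $e_0$. So (2.8) holds for small $h$ and large $L$. □

*Remark 3.* Chen's semilocal Theorem 2.2 requires $3b'+e'<1$, where $b'$ and $e'$ are measured relative to $B_0$. This forces $b_0\le b'/(1-b')<1/2$. Corollary 2.1 covers all $b_0<1$ and $e_0<1$, but its threshold $h$ may be smaller than Chen's where both results apply.

**COROLLARY 2.2.** *Let $D=R^n$, $K=0$ and $e<1$. If $B_0$ is nonsingular and $b\le1$, then* (1.2) *does not break down and converges to $x^*$ from every $x_0$.*

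PROOF. Here $E_k=E_0\Pi_k$, where $\Pi_k$ is a product of orthogonal projections. If $B_kv=0$, then $\|v\|=\|E_0\Pi_kv\|\le\|\Pi_kv\|$, so each projection fixes $v$. Thus $B_0v=0$, and $v=0$.

The only zero of $F$ is $x^*$. If the iteration does not stop, then $\theta_k\to0$ by (2.5), and $\limsup r_{k+1}/r_k\le e$ by (2.7). □

For $g=0$, compare the safeguarded method of Moré and Trangenstein (1976).

## 3. Worst-case examples

In this section $n\ge2$, $D=R^n$, $0<e<1$, and the normalization (2.1) is in force.

Given $E_0$, consider distinct nonzero points $x_0,\dots,x_L$, and define $s_j$, $u_j$ and $\theta_j$ as before, with $E_{j+1}=E_j(I-u_ju_j^t)$. We call these points a *chain* if

$$\|x_{j+1}+E_js_j\|\le e\,r_j,\qquad0\le j<L. \tag{3.1}$$

A nonzero multiple of a chain is a chain. The *ratio* of a step is $\ell_j=r_{j+1}/r_j$, and (3.1) holds whenever $\ell_j+2\theta_j\le e$. A chain is *aligned* if $E_Lx_L=0$.

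**LEMMA 3.1.** *For every chain there is a smooth $g$, with compact support not containing $0$, such that $\|g(x)\|\le e\|x\|$ and $g(x_L)=0$, and such that* (1.2) *with $f(x)=x$ follows the chain as long as its matrices are nonsingular.*

PROOF. For $j<L$, choose smooth functions $0\le\psi_j\le1$ with $\psi_j(x_j)=1$, whose supports are compact, disjoint, and avoid $0$ and $x_L$. Put

$$g(x)=-\|x\|\sum_{j<L}\psi_j(x)(x_{j+1}+E_js_j)/r_j .$$

Then $\|g(x)\|\le e\|x\|$ by (3.1), and $(I+E_j)s_j=-F(x_j)$. □

For orthonormal vectors $z$ and $z_\perp$, put $y(\omega)=z\cos\omega+z_\perp\sin\omega$ and $y_\perp(\omega)=y(\omega+\pi/2)$. Suppose that the current matrix $E$ equals $a\,y_\perp(\omega)^t$ on their plane, for some vector $a$. A step parallel to $y(\omega')$ leaves $E$ unchanged on the orthogonal complement of the plane. On the plane,

$$Ey(\omega')=\sin(\omega'-\omega)\,a,\qquad E_{\rm new}=\cos(\omega'-\omega)\,a\,y_\perp(\omega')^t. \tag{3.2}$$

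We first show that a chain can be turned at little cost to the matrix. The idea that slowly turning projections almost preserve length is classical; see, for example, Kopecká and Paszkiewicz (2017).

**LEMMA 3.2.** *Let an aligned chain end with the point $x$ and the matrix $E$, where $\|E\|\le\beta$. Let $m\ge4$ be an integer such that $\alpha=\pi/(2m)$ satisfies $4\beta\alpha<e$. Let $z=\pm x/\|x\|$, let $z_\perp$ be a unit vector orthogonal to $z$, and let $0\le\Omega\le\pi/2$.*

*Then the chain can be continued by $m+1$ steps to an aligned chain ending on the line through $y(\Omega)$. The ratios may be any numbers in $(0,e-4\beta\alpha]$ that keep the points distinct. The final matrix $\tilde E$ agrees with $E$ on the orthogonal complement of $z$ and $z_\perp$, and*

$$\tilde Ey_\perp(\Omega)=c\,Ez_\perp,\qquad1-2\alpha\le c\le1 .$$

*For fixed ratios, $c$ is continuous in $\Omega$.*

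PROOF. We may assume $z=x/\|x\|$. For $1\le j\le m+1$, let the $j$-th new point be a positive multiple of $(-1)^jy(\min\{j,m\}\Omega/m)$. The $j$-th step is then parallel to $y(\omega_j)$, where

$$(j-1)\Omega/m\le\omega_j\le j\Omega/m\quad(j\le m),\qquad\omega_{m+1}=\Omega .$$

With $\omega_0=0$, we have $0\le\omega_j-\omega_{j-1}\le2\alpha$. By (3.2), each step has $\theta_i\le2\beta\alpha$, so (3.1) holds. The same formula gives the stated form of $\tilde E$, with

$$c=\prod_j\cos(\omega_j-\omega_{j-1})\ge1-\tfrac12\sum_j(\omega_j-\omega_{j-1})^2\ge1-\alpha\Omega\ge1-2\alpha .$$

The angles $\omega_j$ depend continuously on $\Omega$. □

We shall use this lemma as follows. Let $Ev=\|E\|p$ with unit singular vectors $v$ and $p$, where $E\ne0$. Then $v\perp z$. Choose $z$, $z_\perp$ and $\Omega$ so that $y(\Omega)=\pm p$.

Write $v=v'+\lambda z_\perp$ with $v'\perp z,z_\perp$. The vector $v'+(\lambda/c)y_\perp(\Omega)$ is orthogonal to $p$, has length in $[1,1/c]$, and is mapped by $\tilde E$ to $\|E\|p$. Normalizing it, we obtain a unit vector $q\perp p$ such that

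$$\tilde Ep=0,\qquad\tilde Eq=\rho_0p,\qquad(1-2\alpha)\|E\|\le\rho_0\le\|E\|. \tag{3.3}$$

Moreover, $\tilde E\tilde E^t=EE^t-(1-c^2)(Ez_\perp)(Ez_\perp)^t$, so that

$$\|\tilde E\tilde E^t-EE^t\|\le4\alpha\beta^2. \tag{3.4}$$

The next lemma uses up one singular value of the matrix error so as to slow down the iteration. Given a small $\theta>0$, we call a step *plain* if its ratio lies in $[e-8\theta,e-7\theta]$. A plain step satisfies (3.1) if $\theta_j\le3\theta$.

**LEMMA 3.3.** *Let $0<e_0\le e<1$, and let $\theta>0$ be sufficiently small in terms of $e_0$. Let an aligned chain end on the line through $p$ with a matrix $E$ such that $Eq=\rho_0p$, where $p,q$ are orthonormal and $\sqrt\theta\le\rho_0\le1$.*

*Then the chain can be continued by $\rho_0^2/\theta^2+O(1/\theta)$ steps to an aligned chain whose final matrix satisfies*

$$\tilde E\tilde E^t=EE^t-\rho_0^2pp^t+O(\theta).$$

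*All new ratios are $e+O(\theta)$. Apart from the first two steps and the last, the steps form consecutive pairs whose ratios have product $(e+\theta)^2+O(\theta^2)$. The implied constants depend only on $e_0$.*

PROOF. We use (3.2) with $z=p$ and $z_\perp=q$. All steps will lie in this plane, on which the current matrix has the form $\rho\,p\,y_\perp(\omega)^t$. Initially $\rho=\rho_0$ and $\omega=0$. Put $\kappa=(1-e)/(e(1+e))$.

As long as $\rho^2\ge\theta$, we take a pair of steps that starts and ends on the line through $p$. After scaling, the current point is $p$, and the next two points are

$$x'=\ell\,y(-\chi),\qquad x''=-\ell\ell'p,$$

where

$$\phi=\frac{\theta}{(1+\kappa)\rho},\qquad\chi=\arcsin(\ell^{-1}\sin\phi)-\phi .$$

In the first pair both steps are plain. In each later pair we take

$$\ell=e+(1-e)\theta-\mu\theta^2,\qquad\ell'=e+(1+e)\theta-\mu'\theta^2,\qquad\mu,\mu'\in[M,M+1].$$

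The constant $M$ will depend only on $e_0$. We require $\theta\le1/(M+1)$, so that $|\ell-e|,|\ell'-e|\le8\theta$ and the $O$-terms in the verification of (3.1) are independent of $M$. Since each ratio ranges over an interval, the points can be kept distinct.

By the choice of $\chi$, the step $s=x'-p$ is orthogonal to $y_\perp(\phi)$, and so is parallel to $y(\phi)$. The step $s'=x''-x'$ is parallel to $y(\omega')$, where $\tan\omega'=-\sin\chi/(\ell'+\cos\chi)$. Since $\phi^2\le\theta$,

$$\chi=(1/e-1)\phi+O(\theta\phi),\qquad\omega'=-\kappa\phi+O(\theta\phi).$$

All angles are thus $O(\sqrt\theta)$. By (3.2), $\rho$ changes by a factor $1+O(\theta)$ from one pair to the next, and hence so does $\phi$. Therefore every pair after the first starts with $\omega=-\kappa\phi+O(\theta\phi)$.

Consider such a pair, and let $G$ and $G'$ be the matrices at its two steps. By (3.2),

$$Gy(\phi)=(\theta+O(\theta^2))p,\qquad G'y(\omega')=-(\theta+O(\theta^2))p. \tag{3.5}$$

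Comparing components along $p$, we find

$$s=-(1-e+O(\theta))y(\phi),\qquad s'=-\ell(1+e+O(\theta))y(\omega').$$

Since $p^tx'=e+O(\theta)$, it follows that

$$\begin{aligned}\|x'+Gs\|^2&=\ell^2-2e(1-e)\theta+O(\theta^2)=e^2-2e\mu\theta^2+O(\theta^2),\\ \|x''+G's'\|/\ell&=\ell'-(1+e)\theta+O(\theta^2)=e-\mu'\theta^2+O(\theta^2).\end{aligned}$$

Both steps therefore satisfy (3.1) if $M$ is large enough. We now fix such an $M$, and note that $\ell\ell'=(e+\theta)^2+O(\theta^2)$.

In the first pair, (3.2) gives $\theta_j\le\rho\phi(1+\kappa+O(\theta))\le2\theta$, so (3.1) holds there too. After the last pair we add one plain step along $p$. It has $\theta_j\le\rho|\omega|\le2\theta$ and makes the chain aligned.

By (3.2), each step lowers $\rho^2$ by $\theta_j^2$. By (3.5), each pair after the first lowers it by $2\theta^2+O(\theta^3)$. Hence the process ends, with $\rho^2<\theta$, after $\rho_0^2/(2\theta^2)+O(1/\theta)$ pairs. The matrix is unchanged on the orthogonal complement of the plane, which gives the formula for $\tilde E\tilde E^t$. □

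**THEOREM 3.1.** *Let $b<1$ and $0<e_0<1$, and suppose that $\sigma_n<e_0$ or that $E_0$ is symmetric. There is $c_0>0$, depending only on $E_0$ and $e_0$, with the following property. For every $e\in[e_0,1)$ and every $k\ge1$, there are a Lipschitz function $g$ satisfying* (1.4) *and a point $x_0\ne0$ such that* (1.2) *with $f(x)=x$ gives*

$$r_{k+1}\ge c_0\Big(e+\frac\sigma{\sqrt k}\Big)^kr_0 .$$

PROOF. Along any chain $\|E_j\|\le b<1$, so there is no breakdown. By Lemma 3.1, it suffices to construct a chain with the stated property. If $b=0$, take $x_{j+1}=-ex_j$. Let $b>0$, so that $\sigma>0$.

Choose a unit right singular vector $z$ for $\sigma_n$, which we take to be an eigenvector in the symmetric case. There is a real $\lambda\ne0,1$ with $\|z-\lambda B_0z\|<e_0$: take $\lambda$ near $1$ if $\sigma_n<e_0$, and near $1/(z^tB_0z)$ in the symmetric case. Then $x_0=z$, $x_1=(1-\lambda)z$ is an aligned chain. The singular values of $E_1$ are $\sigma_1,\dots,\sigma_{n-1},0$.

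For bounded $k$, it is enough to continue along this line with ratios in $[e_0/2,e_0]$. So let $k$ be large and put $\theta=\sigma/\sqrt k$. The implied constants below depend only on $E_0$ and $e_0$.

For each $i\le n-1$ with $\sigma_i>0$, in increasing order of $i$, we perform one stage. First we apply Lemma 3.2 with $\beta=1$, $m=\lceil1/\theta\rceil$ and plain steps, which is allowed because $4\alpha<7\theta$. This turns the chain to a dominant left singular vector $p$ of the current matrix $E$. Then we apply Lemma 3.3 with the vector $q$ from (3.3).

By (3.3), (3.4) and Lemma 3.3, a stage replaces $EE^t$ by $EE^t-\|E\|^2pp^t+O(\theta)$. By induction and Weyl's inequality, the eigenvalues of $EE^t$ before stage $i$ are $\sigma_i^2,\dots,\sigma_{n-1}^2,0,\dots,0$, up to $O(\theta)$. Thus $\rho_0^2=\sigma_i^2+O(\theta)\ge\theta$ in that stage, as Lemma 3.3 requires. The total number of steps in all stages is

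$$\sigma^2/\theta^2+O(1/\theta)=k+O(\sqrt k).$$

We truncate the chain, or continue it by plain steps along its last line, so that it ends at $x_{k+1}$. Of the $k$ steps from $x_1$ to $x_{k+1}$, all but $O(\sqrt k)$ belong to complete pairs, each of which multiplies the norm by $(e+\theta)^2(1+O(1/k))$. Every other step multiplies it by $(e+\theta)(1+O(1/\sqrt k))$. Hence

$$r_{k+1}\ge\exp(-O(1))\,(e+\theta)^k\,|1-\lambda|\,r_0.\qquad\square$$

*Remark 4.* Under the hypotheses of Theorem 3.1, Theorems 2.1 and 3.1 show that for affine $f$

$$c_0\Big(e+\frac\sigma{\sqrt k}\Big)^k\le\sup_{g,\,x_0}\frac{\|x_{k+1}-x^*\|}{\|x_0-x^*\|}\le C\Big(e+\frac\sigma{\sqrt k}\Big)^k .$$

The worst-case error thus exceeds $e^k$ by a factor comparable to $\exp(\sigma\sqrt k/e)$. The function $g$ in Theorem 3.1 depends on $k$. The assumption $e>0$ is essential, since Broyden's method solves a linear system in at most $2n$ steps (Gay (1979)).

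We turn to the size of the convergence ball. Fix $B_0$ and $K>0$. Let $r^*(e)$ be the supremum of all $r$ such that (1.2) converges to $x^*$ without breakdown from every $x_0\in\bar S(x^*,r)$, for all $f$ and $g$ satisfying (1.3) and (1.4).

**THEOREM 3.2.** *Let $0<b<1$. There are $c_1,c_2>0$, depending only on $E_0$, such that for all $e$ sufficiently close to $1$*

$$c_1(1-e)^2\le Kr^*(e)\exp\frac{\sigma^2}{4(1-e)}\le c_2(1-e)^{-2}.$$

PROOF. Put $\gamma=1-e$, and apply Theorem 2.1 with $\varepsilon=\gamma$. Then $\xi^2/4=\sigma^2/(4\gamma)+O(1)$ and $N=O(\gamma^{-3/2})$, so (2.8) gives the lower bound.

For the upper bound, fix $e_0\in(b,1)$ and take the chain of Theorem 3.1 with $k=\lceil\sigma^2/(4\gamma^2)\rceil$. Since $e+\sigma/\sqrt k=1+\gamma+O(\gamma^3)$,

$$\Gamma=r_{k+1}/r_0\ge\exp\big(\sigma^2/(4\gamma)-O(1)\big).$$

Put $R_j=\max_{i\le j}r_i$. For small $\gamma$ we have $\Gamma>4\ge(1+1/k)^{k+1}$. Hence there is a last index $L\in\{1,\dots,k+1\}$ with $R_L\ge(1+1/k)R_{L-1}$. For this index $r_L=R_L$ and $r_{k+1}\le3r_L$. Scale the chain so that $r_L=4(k+1)/K$.

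Choose a $C^1$ function $\psi$ that vanishes on $[0,kr_L/(k+1)]$ and satisfies $\psi(r_L)=1$ and $|\psi'|\le2(k+1)/r_L$. Put

$$f(x)=x-\psi(\|x\|)\,x_L .$$

Wherever $f'(x)\ne I$ we have $\|x\|\ge r_L/2$, and so $\|f'(x)-I\|\le2(k+1)\le K\|x\|$. Thus (1.3) holds.

Let $g$ be given by Lemma 3.1 for the chain $x_0,\dots,x_L$. Since $f(x_j)=x_j$ for $j<L$, the iteration reaches $x_L$. It stops there because $F(x_L)=0$, although $x_L\ne x^*$. Therefore $r^*(e)\le r_0\le12(k+1)/(K\Gamma)$, which is the upper bound. □

The condition $e<1$ cannot be weakened, as $f(x)=x$ and $g(x)=-x$ show. Our last theorem concerns the condition on $B_0$. A singular $B_0$ fails at once, so we exclude it.

**THEOREM 3.3.** *Let $B_0$ be nonsingular with $b>1$, and let $f(x)=x$. For every $e<1$ sufficiently close to $1$, there is a Lipschitz function $g$ satisfying* (1.4) *such that* (1.2) *breaks down from a sequence of starting points tending to $x^*$. If $E_0$ is singular or symmetric, this holds for every $e\in(0,1)$.*

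PROOF. We first construct an aligned chain whose final matrix has norm greater than $1$. Let $v$ be a dominant right singular vector of $E_0$.

If $E_0$ is singular or symmetric, it has a unit eigenvector $z\perp v$. Take $x_0=z$ and $x_1=(1-\lambda)z$, with $\lambda\ne0,1$ close to $1/(z^tB_0z)$. This is an aligned chain, and $\|E_1\|=b$.

In general, take any unit vector $z\perp v$. Since $B_0^tz\ne0$, there is a unit vector $u$ with $z^tB_0u\ne0$, so close to $z$ that $E_1=E_0(I-uu^t)$ satisfies

$$\|E_1z\|<1,\qquad\|E_1(I-zz^t)\|>1 .$$

Put $x_0=z-\lambda u$, $x_1=z$ and $x_2=z/2$. For small $\lambda$ of suitable sign,

$$\|x_1+E_0s_0\|^2-r_0^2=2\lambda z^tB_0u+O(\lambda^2)<0 .$$

Also $\|x_2+E_1s_1\|\le(1+\|E_1z\|)/2<r_1$. For $e$ close to $1$ these points therefore form an aligned chain, and $\|E_2\|>1$.

Let $E$ be the final matrix of the chain just constructed. Choose $m$ in Lemma 3.2 so large that $4b\alpha<e$ and $(1-2\alpha)^2\|E\|>1$. Use a constant ratio so small that all new points have smaller norms than the earlier ones.

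Apply the lemma once to obtain (3.3). Apply it again with $z=p$, $z_\perp=q$ and a variable angle $\Omega$. The final matrix $E_\Omega$ satisfies

$$(I+E_\Omega)p=\big(1-c(\Omega)\rho_0\sin\Omega\big)p .$$

The coefficient is continuous, equals $1$ at $\Omega=0$, and is negative at $\Omega=\pi/2$. Hence $I+E_\Omega$ is singular for some $\Omega$. With the function $g_0$ given by Lemma 3.1, the iteration breaks down at the first singular matrix of this chain, because $F$ vanishes only at $0$.

After scaling, the chain and the support of $g_0$ lie in an annulus $\delta<\|x\|<1$ with $\delta>0$. The terms of $g(x)=\sum_{i\ge0}\delta^ig_0(\delta^{-i}x)$ have disjoint supports, so $g$ is Lipschitz and satisfies (1.4). The iteration breaks down from every point $\delta^ix_0$. □

*Remark 5.* Let $f$ be affine and $n\ge2$. By Corollary 2.2 and Theorem 3.3, the iteration converges for all $g$ satisfying (1.4) with $e<1$ if and only if $B_0$ is nonsingular and $b\le1$. This is true for local and for global convergence alike. For nonlinear $f$, our results leave only the boundary case $b=1$ of this question undecided.
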